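# Noisy Secure Submodel Aggregation Nearly Matches Any Single-Pass Trusted Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure submodel aggregation lets resource-limited users train parts of a model while the server sees only the sum of their updates. That sum can still expose the data. We determine, up to logarithmic factors, the least error with which the mean update can be released under $(\varepsilon,\delta)$-differential privacy. We consider $N$ users and $d$ parameters, with coordinate-wise bounded updates, $\varepsilon\le1$ and $\delta\le1/N$. Each user is read once, on a submodel from an arbitrary family that describes its resources. We prove that one Gaussian-perturbed sum of secretly selected, suitably weighted submodels, computed by an ideal real-valued aggregator, is within a factor $O(\sqrt{\log(Nd)\log(1/\delta)})$ of the best root-mean-square error of a trusted server that assigns submodels adaptively and sees them in the clear. The weights are non-constructive in general. For equal-width fully connected networks with heterogeneous users, we give explicit weights and an explicit rate. With $L$ weight layers and $M$ shards per layer, users who keep a fraction $B$ of the nodes pay the same privacy cost as full-model users if and only if $LMB^3\gtrsim\varepsilon^2$, up to logarithmic factors.**

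## I. Introduction

In federated learning [1], many devices are too weak to train the whole model. Submodel training [2], [3] assigns them narrow subnetworks. Secure aggregation (SA) [4] keeps individual updates from the server. Sami and Güler [5] showed that the two interact badly, since a server that knows who trained which nodes can reconstruct samples from the sum. Their protocol, SESA, hides the selected submodels as well as their values.

The guarantee of [5] is conditional on the aggregate, so it does not limit what the aggregate reveals. The standard way to do that is differential privacy (DP), obtained by adding noise [6]. It is then unclear how much the hidden selections are worth. It is also unclear whether summation is the right architecture. A trusted server could coordinate the selections, adapt them to earlier replies, insert decoy submodels, or use a nonlinear estimator.

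We show that these abilities together gain at most a logarithmic factor, for any resource constraints, when each user is read once and updates are bounded coordinate-wise. We then compute the optimal error for the shard-based submodels of [5].

Several works show that secret selection amplifies privacy. Chen et al. [7] sample coordinates independently, and Asi et al. [8] sample blocks. Both recover the error of the full-vector Gaussian mechanism when enough coordinates are sampled. Dong et al. [9], the closest work on submodel training, bound the Rényi privacy loss for disjoint model partitions and their mixtures, under Euclidean clipping. Related guarantees cover random allocation [10] and missing data [11]. These works analyze particular mechanisms. To our knowledge, no converse was known that holds for all mechanisms and depends on the shape of the permitted submodels.

When the server reads all the data, near-optimality of Gaussian noise is known for linear queries [12] and unbiased mean estimation [13]. Reference [14] finds near-optimal weights for users with different amounts of data. In our problem the server must also decide what to read, and may keep that decision secret.

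Our contributions are as follows:

- For arbitrary families of affordable submodels, we characterize the single-pass minimax error up to logarithmic factors. One noisy secure sum attains it to within those factors.
- For equal-width fully connected networks, we give the rate explicitly for all user widths, with hidden and with disclosed selections.
- We find a privacy cost caused by the row-and-column shape of subnetworks. At constant depth and $\varepsilon$, it exceeds the usual privacy cost when users keep fewer than about $n^{2/3}$ of the $n$ nodes per layer.
- We show that shard size is a privacy parameter. At constant depth and $\varepsilon$, hiding the selections of users who hold one shard per layer gains at most a logarithmic factor. Finer shards can gain a polynomial factor.

Our converse starts from fingerprinting and score attacks [15]–[17]. The privacy proof uses the second-moment method for planted sets [18], under a condition similar in spirit to spreadness [20]. The exponent $2/3$ is the known crossover between sum and scan tests in submatrix detection [19]. The main new step converts an arbitrary private protocol into a selection rule that Gaussian noise can hide.

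## II. Problem Formulation

There are $N\ge2$ users. User $i$ holds an update $\mathbf x_i\in[-1,1]^d$, such as a clipped stochastic gradient. The updates are independent, with arbitrary and possibly different laws $P_i$. Given weights $\omega_i\ge0$ that sum to one, the goal is to estimate

$$\boldsymbol\mu\triangleq\sum_{i\in[N]}\omega_i\,\mathbb E\mathbf x_i .$$

The *risk* of an estimate $\hat{\boldsymbol\mu}$ is

$$\sup_{P_1,\dots,P_N}\Big(\tfrac1d\,\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\Big)^{1/2}.$$

Here $\|\cdot\|$ is the Euclidean norm. Products $\odot$, minima $\wedge$, positive parts and inequalities between vectors are coordinate-wise. Throughout,

$$0<\varepsilon\le1,\qquad 0<\delta\le 1/N. \tag{1}$$

**Resource constraints.** User $i$ has a nonempty family $\mathcal S_i$ of subsets of $[d]$, closed under taking subsets. It can afford to evaluate $\mathbf x_i$ on one set $S_i\in\mathcal S_i$. Nothing else is assumed, so the families can express limits on width, depth or memory in any architecture. Remark 1 treats updates whose values depend on the selected set.

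**Trusted protocols.** A trusted server with private coins visits every user once. At each step it chooses an unvisited user $i$ and a set $S_i\in\mathcal S_i$, possibly empty, based on everything it has seen. It then reads $\mathbf x_i$ on $S_i$. At the end it releases an arbitrary estimate $\hat{\boldsymbol\mu}$.

The protocol is *private* if its releases $o,o'$ on any two inputs that differ in one user's update satisfy

$$\Pr[o\in E]\le e^\varepsilon\Pr[o'\in E]+\delta\quad\text{for all events }E. \tag{2}$$

Let $R^*$ be the infimum of the risk over private protocols with release $o=\hat{\boldsymbol\mu}$. Let $R^*_{\rm pub}$ be the same infimum when the release is $o=(\hat{\boldsymbol\mu},S_1,\dots,S_N)$.

**Threat model.** Our own scheme does not trust the server. An honest-but-curious server may collude with up to $N/2$ users, and their joint view must satisfy (2) for every honest user. We model SA as an ideal functionality that reveals only the sum of the users' real vectors. We do not study quantization, dropouts or communication cost.

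We ask:

- *How much accuracy is lost when the trusted server is replaced by one secure sum of independently selected submodels?*

## III. Tracing Attacks

Hiding the selections is not enough for privacy. In the two-user example of [5, Sec. III], one row of the aggregate is a single user's gradient. A server that does not know which row it is can apply the reconstruction formula to every row.

A more general attack correlates the estimation error with a user's update. An accurate protocol must produce such correlations, and a private protocol must limit them. This section makes both facts precise.

**The experiment.** Fix a private trusted protocol of risk at most $\alpha$, where $\alpha>0$. Fix also a matrix $c\in[0,1]^{N\times d}$. Draw $t_1,\dots,t_d$ independently and uniformly from $[-\frac12,\frac12]$. Given $\mathbf t$, draw independent $x_{ik}\in\{\pm1\}$ with means $c_{ik}t_k$, and run the protocol. Then $\mu_k=b_kt_k$, where $b_k=\sum_i\omega_ic_{ik}$. Define

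$$\xi_{ik}\triangleq\frac{x_{ik}}{1+c_{ik}t_kx_{ik}},\qquad \beta_k\triangleq\big(\alpha^2+\mathbb E(\hat\mu_k-\mu_k)^2\big)^{-1/2},$$

where the expectation includes $\mathbf t$. Given $\mathbf t$, the $\xi_{ik}$ are independent and centered, with $|\xi_{ik}|\le2$, $\mathbb E|\xi_{ik}|=1$ and $\mathbb E\xi_{ik}^2\le4/3$. The vector $\boldsymbol\beta$ lies in the compact convex set

$$\mathcal B\triangleq\Big\{\boldsymbol\beta\in(0,1/\alpha]^d:\ \sum_k\beta_k^{-2}\le2d\alpha^2\Big\}.$$

Let $\Phi_k$ be $\beta_k(\hat\mu_k-\mu_k)/2$ clipped to $[-1,1]$. The *influence* of user $i$ is the following function of $S_i$:

$$\mathbf v_i\triangleq\mathbb E[\boldsymbol\Phi\odot\boldsymbol\xi_i\mid S_i].$$

**Lemma 1.** *(Influence) The vector $\mathbf v_i$ lies in $[-1,1]^d$ and vanishes outside $S_i$. For every $k$,*

$$\sum_i c_{ik}\Big(\tfrac38\omega_i\beta_k-\mathbb Ev_{ik}\Big)\le2, \tag{3}$$

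$$\sum_i\mathbb Ev_{ik}^2\le\tfrac43. \tag{4}$$

*Proof.* The set $S_i$ is determined by the coins and the other users' updates. It is therefore independent of $\boldsymbol\xi_i$ given $\mathbf t$, which gives $|v_{ik}|\le1$. Now condition on $\mathbf t$, the coins, the other updates, and the entries of $\mathbf x_i$ in $S_i$. This fixes $\boldsymbol\Phi$ and leaves $\xi_{ik}$ centered for $k\notin S_i$. Hence $v_{ik}=0$ for such $k$.

The function $\mathbb E[\Phi_k\mid\mathbf t]$ is Lipschitz in $t_k$. Differentiating the probabilities of the inputs and the clipping function gives, almost everywhere,

$$\frac{\partial}{\partial t_k}\mathbb E[\Phi_k\mid\mathbf t]=\sum_ic_{ik}\mathbb E[\Phi_k\xi_{ik}\mid\mathbf t]-\frac{\beta_kb_k}2\Pr\big[\beta_k|\hat\mu_k-\mu_k|<2\mid\mathbf t\big].$$

Average over $\mathbf t$. The left side averages to at least $-2$, because $|\Phi_k|\le1$. The probability averages to at least $3/4$, by Markov's inequality for the squared error. This proves (3).

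For $i\ne j$, the variable $\mathbb 1\{i\text{ is visited before }j\}\,v_{ik}\xi_{ik}v_{jk}$ is determined by $\mathbf t$, the coins, and the updates other than $\mathbf x_j$. Its product with $\xi_{jk}$ has mean zero. Exchanging $i$ and $j$ shows that the variables $v_{ik}\xi_{ik}$, $i\in[N]$, are orthogonal. With $V=\sum_i\mathbb Ev_{ik}^2$, we obtain

$$V=\mathbb E\Big[\Phi_k\sum_iv_{ik}\xi_{ik}\Big]\le\Big(\sum_i\mathbb E\,v_{ik}^2\xi_{ik}^2\Big)^{1/2}\le\sqrt{4V/3}.$$

This proves (4). ∎

Next fix $i$. Let $o'$ be the release of a new run in which $\mathbf x_i$ is replaced by a fresh sample given $\mathbf t$. Compute $\boldsymbol\Phi'$ from $o'$, and set $\boldsymbol\zeta\triangleq\boldsymbol\Phi'\odot\boldsymbol\xi_i$ with the original $\boldsymbol\xi_i$. Given $(\mathbf t,o')$, the coordinates of $\boldsymbol\zeta$ are independent and centered, lie in $[-2,2]$, and have variance at most $4/3$.

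**Lemma 2.** *(Tracing) If $F$ is convex and $0\le F\le H$ on $[-2,2]^d$, then*

$$\mathbb EF(\mathbf v_i)\le3\,\mathbb EF(\boldsymbol\zeta)+\delta H. \tag{5}$$

*If $X=f(o,\mathbf t,\mathbf x_i)$ and $X'=f(o',\mathbf t,\mathbf x_i)$, with $|f|\le H$ and $\mathbb EX'=0$, then*

$$\mathbb EX\le1.2\,\varepsilon\,\mathbb E|X'|+2\delta H. \tag{6}$$

*In particular, for all $\mathbf y\in\mathbb R^d$,*

$$\langle\mathbf y,\mathbb E\mathbf v_i\rangle\le2\varepsilon\|\mathbf y\|+4\delta\|\mathbf y\|_1. \tag{7}$$

*Proof.* Condition on $\mathbf t$ and both inputs, and integrate (2) over level sets. For a statistic with values in $[0,H]$, the mean under either release is at most $e^\varepsilon$ times the mean under the other, plus $\delta H$. Jensen's inequality gives $\mathbb EF(\mathbf v_i)\le\mathbb EF(\boldsymbol\Phi\odot\boldsymbol\xi_i)$, so (5) follows.

The positive and negative parts of $X'$ both have mean $\mathbb E|X'|/2$. Applying the same comparison to each part gives $\mathbb EX\le\sinh(\varepsilon)\mathbb E|X'|+2\delta H$, and hence (6). For (7), take $X=\langle\mathbf y,\boldsymbol\Phi\odot\boldsymbol\xi_i\rangle$. Then $H=2\|\mathbf y\|_1$ and $\mathbb E|X'|\le\sqrt{4/3}\,\|\mathbf y\|$. ∎

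## IV. Weighted Noisy Submodel Aggregation

**Pinning radius.** Let $\mathbf U\ge0$ be a bounded random vector. For a word $a=(k_1,\dots,k_j)\in[d]^j$ of length $|a|=j\ge0$, write $U^a=U_{k_1}\cdots U_{k_j}$. The empty product is $1$. The *pinning radius* $\Lambda(\mathbf U)$ is the least $\lambda\ge0$ such that

$$\big\|\mathbb E[U^a\mathbf U]\big\|\le\lambda\sqrt{|a|+1}\;\mathbb E[U^a]\quad\text{for all words }a. \tag{8}$$

If $\mathbf U$ is the indicator of a random set, then $\mathbb E[U^a\mathbf U]/\mathbb E[U^a]$ lists the inclusion probabilities once the coordinates in $a$ are known to be selected. The radius thus measures how well a few correct guesses locate the rest of the submodel.

Three properties follow directly from (8):

- $\Lambda(s\mathbf U)=s\Lambda(\mathbf U)$ for scalars $s\ge0$.
- $\Lambda(\mathbf s\odot\mathbf U)\le\Lambda(\mathbf U)$ for every fixed $\mathbf s\in[0,1]^d$.
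- $\Lambda(\mathbf U)=\|\mathbf U\|$ if $\mathbf U$ is deterministic.

**Submodel selection.** A *plan* consists of a public vector $\boldsymbol\beta\in(0,\infty)^d$ and the laws of independent bounded random vectors $\mathbf U_i\ge0$ with $\operatorname{supp}\mathbf U_i\in\mathcal S_i$. It is *admissible* if

$$\sum_i|\omega_i\beta_k-\mathbb EU_{ik}|\le1,\qquad\sum_i\mathbb EU_{ik}^2\le1\qquad\text{for all }k, \tag{9}$$

$$\|\mathbb E\mathbf U_i\|\le\varepsilon,\qquad\Lambda(\mathbf U_i)\le1\qquad\text{for all }i. \tag{10}$$

Its *cost* is $(\frac1d\sum_k\beta_k^{-2})^{1/2}$. Let $\rho^*$ be the infimum of the cost over admissible plans. This number depends only on the families $\mathcal S_i$, the weights $\omega_i$, and $\varepsilon$.

**Offline.** Set $\sigma^2=300\ln(1/\delta)$. User $i$ privately draws $\mathbf U_i$ and, independently, a noise share $\mathbf z_i\sim\mathcal N(0,\frac{2\sigma^2}NI_d)$.

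**Online.** User $i$ evaluates its update on $\operatorname{supp}\mathbf U_i$. The aggregator reveals

$$\mathbf Y=\sum_i(\mathbf U_i\odot\mathbf x_i+\mathbf z_i), \tag{11}$$

and the server outputs $\hat\mu_k=Y_k/\beta_k$.

## V. Theoretical Analysis

All statements assume the model of Section II, including (1). The letter $C$ denotes an absolute constant.

**Theorem 1.** *(Privacy and accuracy) For an admissible plan of cost $\rho$, scheme (11) is $(\varepsilon,\delta)$-private against the server and up to $N/2$ colluding users. Its risk is at most $25\sqrt{\ln(1/\delta)}\,\rho$.*

Our main result is the converse.

**Theorem 2.** *(Near-optimality for all resource constraints) Let the families $\mathcal S_i$ be arbitrary. If a private trusted protocol has risk at most $\alpha>0$, then some admissible plan has cost at most $43\sqrt{\ln(2Nd)}\,\alpha$. Consequently,*

$$\frac{\rho^*}{43\sqrt{\ln(2Nd)}}\le R^*\le25\sqrt{\ln(1/\delta)}\;\rho^*,$$

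*and scheme (11), with a suitable plan, has risk at most $C\sqrt{\ln(2Nd)\ln(1/\delta)}\,R^*$.*

We next consider the submodels of [5]. The network has $L+1$ layers of $n$ nodes, and its parameters are the $d=Ln^2$ weights between consecutive layers. Every node layer is split into $M$ equal shards. User $i$ may select up to $B_iM\in\{1,\dots,M\}$ shards in each layer and evaluate the weights between selected nodes. Let $B_{\min}=\min_iB_i$, and define

$$\kappa_i\triangleq\sqrt d\,\Big(\frac1\varepsilon+\frac1{\sqrt{LMB_i^3}}\Big),\qquad\kappa_i^{\rm pub}\triangleq\frac{\sqrt d}{\varepsilon B_i},$$

$$Q(\boldsymbol\kappa)\triangleq\min_{A\subseteq[N]}\Bigg\{\sum_{i\notin A}\omega_i+\Big(\sum_{i\in A}\frac{\omega_i^2}{B_i^2}\Big)^{1/2}+\max_{i\in A}\omega_i\kappa_i\Bigg\}.$$

An empty maximum is zero. The three terms are the bias from omitted users, the sampling error, and the privacy cost.

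**Theorem 3.** *(Heterogeneous widths) For these networks,*

$$\frac{Q(\boldsymbol\kappa)}{C\sqrt{\ln(e/B_{\min})}}\le R^*\le C\sqrt{\ln(1/\delta)}\;Q(\boldsymbol\kappa),$$

$$\frac{Q(\boldsymbol\kappa^{\rm pub})}C\le R^*_{\rm pub}\le C\sqrt{\ln(1/\delta)}\;Q(\boldsymbol\kappa^{\rm pub}).$$

*Both upper bounds are attained by (11), with the users of a minimizing set $A$ selecting shards uniformly and independently across layers.*

Suppose that $\omega_i=1/N$ and $B_i=B$. Separating the cases $|A|\le N/2$ and $|A|>N/2$ gives

$$Q(\boldsymbol\kappa)\asymp\min\Bigg\{1,\ \frac1{B\sqrt N}+\frac{\sqrt d}{\varepsilon N}+\frac{\sqrt d}{N\sqrt{LMB^3}}\Bigg\}. \tag{12}$$

The term $\sqrt d/(\varepsilon N)$ is the privacy cost of full-model users. The last term is no larger exactly when $LMB^3\ge\varepsilon^2$. If nodes are selected individually, so that $M=n$, this condition reads $Bn\ge(\varepsilon^2/L)^{1/3}n^{2/3}$.

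**Remark 1.** *(Updates that depend on the submodel)* In practice the update is a vector $\mathbf x_i(S_i)\in[-1,1]^{S_i}$ that need not be the restriction of one fixed vector. The privacy proof below allows any such dependence. Theorem 3 also holds in this larger model, with target $\mu_k=\sum_i\omega_i\mathbb E[x_{ik}(S_i)\mid k\in S_i]$ under uniform selection. The bias and variance bounds for its plan are unchanged, and its lower bounds use a special case of the model.

**Remark 2.** *(Shard size)* SESA sets $M=1/B_{\min}$. Its weakest users then have $\kappa_i\ge\sqrt d/(B_{\min}\sqrt L)$, which is of the order of $\kappa_i^{\rm pub}$ for constant $L$ and $\varepsilon$. For example, take $L=\varepsilon=1$, $N=n^{4/3}$, $\delta=N^{-2}$ and equal weights. Theorem 3 gives the following risks, up to logarithmic factors.

| Fraction $B$ | Shards $M$ | Selections | Optimal risk |
|---|---|---|---|
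| $1$ | any | either | $n^{-1/3}$ |
| $n^{-1/3}$ | $n$ | hidden | $n^{-1/3}$ |
| $n^{-1/3}$ | $1/B$ | hidden | $1$ |
| $n^{-1/3}$ | $n$ | disclosed | $1$ |

The coding scheme of [5] needs $M^2\le N$, so shards this fine call for another SA protocol, such as [4] applied to zero-padded vectors.

**Remark 3.** *(Shape)* The number of trained parameters does not determine the risk. Take $L=\varepsilon=1$, $M=n$, $B=n^{-1/2}$, $N=n^{5/4}$, $\delta=N^{-2}$ and equal weights. By (12), every private trusted protocol has risk $\Omega(1/\sqrt{\ln n})$.

Suppose instead that each user may read any $B^2d=n$ parameters. The indicator $\mathbf I$ of a uniform $n$-subset has $\|\mathbb E[\mathbf I\mid I^a=1]\|^2\le|a|+n^2/d$, so $\Lambda(\mathbf I)\le1$. The plan $\beta_k=n^{1/8}$, $\mathbf U_i=n^{-1/8}\mathbf I_i$ is admissible and has risk $O(n^{-1/8}\sqrt{\ln n})$.

## VI. Proofs

### A. Proof of Theorem 1

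**Accuracy.** By (9), the bias of $Y_k$ as an estimate of $\beta_k\mu_k$ is at most $1$, and its variance is at most $1+2\sigma^2$. The risk is at most $\sqrt{2+2\sigma^2}\,\rho\le25\sqrt{\ln(1/\delta)}\,\rho$.

**Privacy.** Fix the inputs and an honest user. Let $\mathbf U$ be its weight vector and $\mathbf G$ its weighted update. We use only that $|G_k|\le U_k$ for all $k$. The honest noise shares have total variance at least $\sigma^2$. The adversary's view can therefore be generated from $\mathbf G+\sigma\mathbf Z$, with $\mathbf Z$ standard Gaussian, without further access to this user's data.

The density of $\mathbf G/s+\mathbf Z$ relative to the standard Gaussian measure $\nu$ is

$$\ell_s(\mathbf z)=\mathbb E\exp\big(\langle\mathbf G,\mathbf z\rangle/s-\|\mathbf G\|^2/(2s^2)\big).$$

With $\tilde{\mathbf G}$ an independent copy of $\mathbf G$,

$$\|\ell_s-1\|_{L^2(\nu)}^2=\mathbb Ee^{\langle\mathbf G,\tilde{\mathbf G}\rangle/s^2}-1=\sum_{j\ge1}\frac{s^{-2j}}{j!}\sum_{|a|=j}(\mathbb EG^a)^2 .$$

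The inner sum is at most $m_j\triangleq\sum_{|a|=j}(\mathbb EU^a)^2$. By (10), we have $m_1\le\varepsilon^2$ and

$$m_{j+1}=\sum_{|a|=j}\|\mathbb E[U^a\mathbf U]\|^2\le(j+1)m_j .$$

Thus $m_j\le\varepsilon^2j!$, and $\|\ell_{10}-1\|_{L^2(\nu)}\le\varepsilon/\sqrt{99}\le\varepsilon/9$.

Let $T_\theta f(\mathbf z)=\mathbb Ef(\theta\mathbf z+\sqrt{1-\theta^2}\,\mathbf Z)$. Gaussian hypercontractivity [21] states that $\|T_\theta f\|_{L^q(\nu)}\le\|f\|_{L^2(\nu)}$ for $q\ge2$ and $\theta^2\le1/(q-1)$. Direct integration gives $T_\theta\ell_s=\ell_{s/\theta}$.

Take $q=3\ln(1/\delta)\ge2$ and $\theta=q^{-1/2}$, so that $10/\theta=\sigma$. Then $\|\ell_\sigma-1\|_{L^q(\nu)}\le\varepsilon/9$, and

$$\int\big(|\ell_\sigma-1|-\varepsilon/3\big)_+\,d\nu\le\frac{(\varepsilon/9)^q}{(\varepsilon/3)^{q-1}}\le\frac\delta3 .$$

For every value of the user's data, the law $P$ of $\mathbf G/\sigma+\mathbf Z$ therefore satisfies

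$$(1-\varepsilon/3)\nu(E)-\delta/3\le P(E)\le(1+\varepsilon/3)\nu(E)+\delta/3 .$$

Since $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon\le\min\{2,e^\varepsilon\}$, any two such laws satisfy (2). ∎

### B. Proof of Theorem 2

The influences of Section III nearly form a plan, with two defects. They may be negative, and their pinning radius is uncontrolled. We first remove the signs while passing a prescribed system of linear tests. A fixed-point argument then makes the weights pass the tests defined by their own moments.

Let $\tau=\sqrt{32\ln(2Nd)}$ and $\tau_a=\tau\sqrt{|a|+1}$. A *test system* $\Theta$ assigns a vector $\boldsymbol\theta_a\ge0$ with $\|\boldsymbol\theta_a\|\le1$ to each word of length less than $d$. Define

$$K(\Theta)\triangleq\{\mathbf u\in[0,1]^d:\ \langle\boldsymbol\theta_a,\mathbf u\rangle\le\tau_a\text{ for all such }a\}.$$

**Lemma 3.** *(Sign removal) In the experiment of Section III, fix $c$, $i$ and a test system $\Theta$. There is a function $\mathbf u_i$ of $S_i$ such that*

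$$\mathbf u_i\in K(\Theta),\qquad\mathbf u_i\le(\mathbf v_i)_+,\qquad\mathbb E\mathbf u_i=\Big(\mathbb E\mathbf v_i-\tfrac5N\mathbf 1\Big)_+,\qquad\|\mathbb E\mathbf u_i\|\le2\varepsilon .$$

*Proof.* Fix $\mathbf y\ge0$ with $\|\mathbf y\|_1=1$. For $\mathbf v\in[-1,1]^d$, let

$$g(\mathbf v)=\max\{\langle\mathbf y,\mathbf u\rangle:\ \mathbf u\in K(\Theta),\ \mathbf u\le\mathbf v_+\}.$$

For multipliers $\lambda=(\lambda_a)\ge0$, write $\boldsymbol\theta_\lambda=\sum_a\lambda_a\boldsymbol\theta_a$ and $\tau_\lambda=\sum_a\lambda_a\tau_a$. Linear programming duality gives

$$g(\mathbf v)=\min_{\lambda\ge0}\big\{\tau_\lambda+\langle(\mathbf y-\boldsymbol\theta_\lambda)_+,\mathbf v_+\rangle\big\}.$$

A minimizer has $\tau_\lambda\le g(\mathbf v)\le1$. Since $\mathbf y=(\mathbf y-\boldsymbol\theta_\lambda)_++\mathbf y\wedge\boldsymbol\theta_\lambda$, it follows that

$$\langle\mathbf y,\mathbf v\rangle-g(\mathbf v)\le\Psi(\mathbf v)\triangleq\max_{\lambda\ge0,\ \tau_\lambda\le1}\big\{\langle\mathbf y\wedge\boldsymbol\theta_\lambda,\mathbf v\rangle-\tau_\lambda\big\}. \tag{13}$$

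The function $\Psi$ is convex on $\mathbb R^d$, and $0\le\Psi\le2$ on $[-2,2]^d$.

We now bound $\mathbb E\Psi(\boldsymbol\zeta)$. Condition on $(\mathbf t,o')$. Let $\tilde{\boldsymbol\zeta}$ be an independent copy of $\boldsymbol\zeta$, and let $\boldsymbol\eta$ be a vector of independent uniform signs. By Jensen's inequality and symmetry,

$$\mathbb E\Psi(\boldsymbol\zeta)\le\mathbb E\Psi(\boldsymbol\zeta-\tilde{\boldsymbol\zeta})=\mathbb E\Psi\big(\boldsymbol\eta\odot(\boldsymbol\zeta-\tilde{\boldsymbol\zeta})\big).$$

Each map $\varphi_k(x)=(\zeta_k-\tilde\zeta_k)\min\{y_k,x\}$ is $4$-Lipschitz, so the contraction argument of [22] applies. Explicitly, for any bounded function $h$,

$$\mathbb E_{\eta_k}\sup_\lambda\{h(\lambda)+\eta_k\varphi_k(\theta_{\lambda k})\}=\tfrac12\sup_{\lambda,\lambda'}\{h(\lambda)+h(\lambda')+\varphi_k(\theta_{\lambda k})-\varphi_k(\theta_{\lambda'k})\}.$$

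Bound the last difference by $4|\theta_{\lambda k}-\theta_{\lambda'k}|$, and drop the absolute value by symmetry in $\lambda,\lambda'$. This replaces $\varphi_k(x)$ by $4x$ without decreasing the expectation. Doing so for every $k$ yields

$$\mathbb E\Psi(\boldsymbol\zeta)\le\mathbb E\max_{\lambda\ge0,\ \tau_\lambda\le1}\sum_a\lambda_a\big(4\langle\boldsymbol\eta,\boldsymbol\theta_a\rangle-\tau_a\big)\le\sum_a\frac{\mathbb E(4\langle\boldsymbol\eta,\boldsymbol\theta_a\rangle-\tau_a)_+}{\tau_a}.$$

Hoeffding's inequality gives $\Pr[4\langle\boldsymbol\eta,\boldsymbol\theta_a\rangle>x]\le e^{-x^2/32}$. Each summand is therefore at most $16\tau_a^{-2}e^{-\tau_a^2/32}\le(2Nd)^{-|a|-1}$. There are $d^j$ words of length $j$, so the sum is at most $1/N$. By (5), (13) and $\delta\le1/N$,

$$\langle\mathbf y,\mathbb E\mathbf v_i\rangle\le\mathbb Eg(\mathbf v_i)+5/N. \tag{14}$$

Let $\mathcal C$ be the set of means $\mathbb E\mathbf u$, where $\mathbf u$ ranges over functions of $S_i$ with $\mathbf u\in K(\Theta)$ and $\mathbf u\le(\mathbf v_i)_+$. This set is compact and convex, and $\max_{\mathbf p\in\mathcal C}\langle\mathbf y,\mathbf p\rangle=\mathbb Eg(\mathbf v_i)$. Since (14) holds for every $\mathbf y$ in the simplex, the minimax theorem gives $\mathbf p\in\mathcal C$ with $\mathbf p\ge\mathbb E\mathbf v_i-\frac5N\mathbf 1$.

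The tests are nonnegative, so shrinking coordinates of $\mathbf u$ preserves the constraints. Hence $\mathbf q=(\mathbb E\mathbf v_i-\frac5N\mathbf 1)_+$ also lies in $\mathcal C$. Finally, (7) gives

$$\|\mathbf q\|^2=\langle\mathbf q,\mathbb E\mathbf v_i\rangle-\tfrac5N\|\mathbf q\|_1\le2\varepsilon\|\mathbf q\|.$$

This proves the lemma. ∎

**The fixed point.** We use the Kakutani–Fan–Glicksberg theorem [23]. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided it has a closed graph and nonempty convex values.

Let $\mathcal X$ consist of the tuples $(\boldsymbol\beta,\pi_1,\dots,\pi_N)$ with the following properties:

- $\boldsymbol\beta\in\mathcal B$.
- $\pi_i$ is a probability measure on the compact set $\{\mathbf u\in[0,1]^d:\operatorname{supp}\mathbf u\in\mathcal S_i\}$.
- For $\mathbf U_i\sim\pi_i$, we have $\sum_i\mathbb EU_{ik}^2\le4/3$ for all $k$, and $\|\mathbb E\mathbf U_i\|\le2\varepsilon$ for all $i$.

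Let $\mathcal Y$ consist of all tuples $(c,\Theta_1,\dots,\Theta_N)$, where $c\in[0,1]^{N\times d}$ and the $\Theta_i$ are test systems. Both sets are nonempty, convex and compact, with the weak topology on measures. Write $D_{ik}=\frac38\omega_i\beta_k-\mathbb EU_{ik}$.

To a point of $\mathcal Y$, assign the points of $\mathcal X$ that satisfy

$$\mathbf U_i\in K(\Theta_i)\text{ a.s. for all }i,\qquad\sum_ic_{ik}D_{ik}\le7\text{ for all }k. \tag{15}$$

This set is convex. To see that it is nonempty, run the experiment with $c$, take its $\boldsymbol\beta$, and let $\pi_i$ be the law of $\mathbf u_i$ from Lemma 3. Lemmas 1 and 3 then give every required condition. The graph is closed, because the first condition in (15) is the vanishing of the jointly continuous function $\mathbb E\max_a(\langle\boldsymbol\theta_{ia},\mathbf U_i\rangle-\tau_a)_+$, and the second is a continuous inequality.

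To a point of $\mathcal X$, assign the points of $\mathcal Y$ that satisfy, for all $i$, all $k$ and all $|a|<d$,

$$c_{ik}D_{ik}=(D_{ik})_+,\qquad\langle\boldsymbol\theta_{ia},\mathbb E[U_i^a\mathbf U_i]\rangle=\|\mathbb E[U_i^a\mathbf U_i]\|. \tag{16}$$

This set is convex, and it is nonempty because $\mathbb E[U_i^a\mathbf U_i]\ge0$. The graph is closed by continuity.

The product correspondence on $\mathcal X\times\mathcal Y$ has a fixed point, at which (15) and (16) both hold. There, $\sum_i(D_{ik})_+\le7$ for every $k$. Moreover, for $|a|<d$,

$$\|\mathbb E[U_i^a\mathbf U_i]\|=\mathbb E\big[U_i^a\langle\boldsymbol\theta_{ia},\mathbf U_i\rangle\big]\le\tau_a\,\mathbb EU_i^a .$$

For longer words the same bound follows from $\|\mathbf U_i\|\le\sqrt d\le\tau_a$. Hence $\Lambda(\mathbf U_i)\le\tau$.

**The plan.** Wherever $D_{ik}<0$, multiply $U_{ik}$ by the constant in $[0,1)$ that makes $D_{ik}=0$. This preserves the moment bounds and the bound on $\Lambda$, and it gives $\sum_i|D_{ik}|\le7$.

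Since $2\tau\ge7$, the weights $\mathbf U_i/(2\tau)$, drawn independently, and the vector $3\boldsymbol\beta/(16\tau)$ form an admissible plan. As $\boldsymbol\beta\in\mathcal B$, its cost is at most

$$\frac{16\tau}3\sqrt2\,\alpha\le43\sqrt{\ln(2Nd)}\,\alpha .$$

The remaining claims follow from Theorem 1, because a trusted server can simulate (11). ∎

### C. Proof of Theorem 3

**Upper bounds.** Consider a user with fraction $B$, and put $r=BM$. Let $\mathbf I$ indicate its parameters under uniform selection, so that $\mathbb EI_k=B^2$.

Let $a$ be a word of length $j$ with $\mathbb EI^a>0$. The event $I^a=1$ forces $j_l\le r$ shards in layer $l$, where $\sum_{l=0}^Lj_l\le2j$. Given this event, the layers remain independent. The unforced shards of layer $l$ have inclusion probabilities at most $B$, and these probabilities sum to at most $r$. The squared inclusion probabilities of all its shards therefore sum to at most $j_l+rB$. Consequently,

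$$\|\mathbb E[\mathbf I\mid I^a=1]\|^2\le\frac{n^2}{M^2}\sum_{l=1}^L(j_{l-1}+rB)(j_l+rB)\le\frac{n^2}{M^2}\big(Lr^2B^2+6rj\big)=dB^4+\frac{6dB}{LM}\,j .$$

For user $i$, this gives $\Lambda(\mathbf I_i/B_i^2)\le3\kappa_i$. Also $\|\mathbb E\mathbf I_i/B_i^2\|=\sqrt d\le\varepsilon\kappa_i$.

Let $A$ attain $Q=Q(\boldsymbol\kappa)$. Set

$$\beta_k=\frac1{3Q},\qquad\mathbf U_i=\frac{\omega_i}{3QB_i^2}\,\mathbf I_i\ \ (i\in A),\qquad\mathbf U_i=0\ \ (i\notin A).$$

The first two terms of $Q$ give (9), and the third gives (10). The cost is $3Q$, so Theorem 1 applies.

For disclosed selections, use the same construction with $Q=Q(\boldsymbol\kappa^{\rm pub})$. Condition (9), and hence the accuracy bound, holds as before. Given the selections, $\mathbf U_i$ is deterministic, with norm $\omega_i\sqrt d/(3QB_i)\le\varepsilon$ for $i\in A$. The privacy proof of Theorem 1 thus applies conditionally on the selections, which are independent of the data.

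**Lower bounds.** Fix a private protocol of risk at most $\alpha$. Run the experiment of Section III with $c_{ik}=c_i$, and let $V_i=\frac1d\langle\mathbf 1,\mathbb E\mathbf v_i\rangle$. By Jensen's inequality, $\frac1d\sum_k\beta_k\ge1/(\sqrt2\,\alpha)$. Averaging (3) over $k$ gives

$$\sum_ic_i\Big(\frac{\omega_i}{4\alpha}-V_i\Big)\le2. \tag{17}$$

The vector $\mathbf v_i$ has at most $B_i^2d$ nonzero entries. Hence $V_i^2\le B_i^2\,\mathbb E\|\mathbf v_i\|^2/d$, and (4) gives

$$\sum_iV_i^2/B_i^2\le4/3. \tag{18}$$

Two attacks bound $V_i$. The first sums over all parameters. By (7) with $\mathbf y=\mathbf 1$,

$$V_i\le2\varepsilon/\sqrt d+4\delta. \tag{19}$$

The second scans all submodels. Let $F(\mathbf z)=\max_S\langle\mathbf 1_S,\mathbf z\rangle_+$, where $S$ ranges over the $m=\binom M{B_iM}^{L+1}$ maximal members of $\mathcal S_i$. The function $F$ is convex, and $0\le F\le2d$ on $[-2,2]^d$. Since $\mathbf v_i$ is supported on one such set, $\langle\mathbf 1,\mathbf v_i\rangle\le F(\mathbf v_i)$.

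Each $\langle\mathbf 1_S,\boldsymbol\zeta\rangle$ is sub-Gaussian with variance proxy $4B_i^2d$. Thus $\mathbb EF(\boldsymbol\zeta)\le\sqrt{8B_i^2d\ln(m+1)}$. Since $\ln(m+1)\le3LMB_i\ln(e/B_i)$, inequality (5) gives

$$V_i\le15\sqrt{LMB_i^3\ln(e/B_i)/d}+2\delta. \tag{20}$$

Together, (19) and (20) yield

$$V_i-4/N\le\gamma/\kappa_i, \tag{21}$$

with $\gamma=30\sqrt{\ln(e/B_{\min})}$.

If the selections are released, apply (6) to $X=\langle\mathbf 1_{S_i},\boldsymbol\Phi\odot\boldsymbol\xi_i\rangle$. Here $\mathbb EX=dV_i$, $\mathbb EX'=0$, $\mathbb E|X'|\le\sqrt{4B_i^2d/3}$ and $H=2d$. This gives (21) with $\kappa_i^{\rm pub}$ in place of $\kappa_i$ and with $\gamma=2$. The rest of the argument is the same in both cases.

Let

$$\mathcal Z=\Big\{\mathbf z\in[0,\infty)^N:\ z_i\le\gamma/\kappa_i\text{ for all }i,\ \ \sum_iz_i^2/B_i^2\le4/3\Big\}.$$

For each $\mathbf c\in[0,1]^N$, the vector with entries $z_i=(V_i-4/N)_+$ lies in $\mathcal Z$, by (18) and (21). By (17), it satisfies $\sum_ic_i(\omega_i/(4\alpha)-z_i)\le6$. The minimax theorem then gives a single $\mathbf z\in\mathcal Z$ with

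$$\sum_i\Big(\frac{\omega_i}{4\alpha}-z_i\Big)_+\le6 .$$

Take $A=\{i:z_i\ge\omega_i/(8\alpha)\}$. Then

$$\sum_{i\notin A}\omega_i\le48\alpha,\qquad\Big(\sum_{i\in A}\frac{\omega_i^2}{B_i^2}\Big)^{1/2}\le10\alpha,\qquad\max_{i\in A}\omega_i\kappa_i\le8\gamma\alpha .$$

Hence $Q\le(58+8\gamma)\alpha$, which proves both lower bounds. ∎

## VII. Conclusion

When each user is read once and updates are bounded coordinate-wise, a noisy secure sum of hidden submodels is as accurate as a private trusted server, up to logarithmic factors, under any resource constraints. For equal-width fully connected networks, the quantity $LMB^3$ determines how much hiding the selections is worth.

Several questions remain open. We do not know whether the logarithmic gap is necessary, or whether near-optimal plans can be computed efficiently for general families. Our converse also does not cover protocols that return adaptively to the same user's data.

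## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] E. Diao, J. Ding, and V. Tarokh, "HeteroFL: Computation and communication efficient federated learning for heterogeneous clients," in *ICLR*, 2021.

[3] S. Alam, L. Liu, M. Yan, and M. Zhang, "FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction," in *NeurIPS*, 2022.

[4] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[5] H. U. Sami and B. Güler, "Secure submodel aggregation for resource-aware federated learning," in *IEEE ISIT*, 2024.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

[7] W.-N. Chen, D. Song, A. Özgür, and P. Kairouz, "Privacy amplification via compression: Achieving the optimal privacy-accuracy-communication trade-off in distributed mean estimation," in *NeurIPS*, 2023.

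[8] H. Asi, V. Feldman, H. Keller, G. N. Rothblum, and K. Talwar, "PREAMBLE: Private and efficient aggregation of block sparse vectors and applications," arXiv:2503.11897, 2025.

[9] A. Dong, W.-N. Chen, and A. Özgür, "Leveraging randomness in model and data partitioning for privacy amplification," in *ICML*, 2025.

[10] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," preprint, 2025.

[11] S. Roburin, R. Pinot, and E. Scornet, "On the inherent privacy amplification of missing data," arXiv:2602.01928, 2026.

[12] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," in *STOC*, 2013.

[13] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," in *ITCS*, 2024.

[14] R. Cummings, V. Feldman, A. McMillan, and K. Talwar, "Mean estimation with user-level privacy under data heterogeneity," in *NeurIPS*, 2022.

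[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *STOC*, 2014.

[16] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[17] T. T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

[18] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Annals of Statistics*, vol. 38, no. 5, pp. 3063–3092, 2010.

[19] C. Butucea and Y. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, vol. 19, 2013.

[20] K. Frankston, J. Kahn, B. Narayanan, and J. Park, "Thresholds versus fractional expectation-thresholds," *Annals of Mathematics*, vol. 194, 2021.

[21] E. Nelson, "The free Markoff field," *Journal of Functional Analysis*, vol. 12, 1973.

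[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[23] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.
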